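Claude

*Autonomous unpublished manuscript*

MSC 62C20, 62L15, 60G40

# THE MINIMAX STRATEGY IN ANSCOMBE'S PROBLEM: TWO-STAGE PROCESSING WITH UNKNOWN MEANS AND VARIANCES

We consider two methods of unknown efficiency which are applied in pairs until a stopping time, after which one of them is applied to all remaining data. This is Anscombe's problem. We solve it in the minimax setting for the limiting Gaussian model. The worst-case prior distribution is unique and is concentrated at two symmetric points. The minimax strategy is also unique, and it is determined by one free-boundary problem and one scalar equation. In batch processing with unknown means and variances, the same minimax risk is attained asymptotically if the variance is estimated at a short initial stage.

*Keywords: Anscombe's problem; two-armed bandit; minimax and Bayesian approaches; worst-case prior distribution; batch processing.*

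## Introduction

The starting point of this article is [1], where the Bayesian risk of a Gaussian one-armed bandit with unknown mean and variance is described in the limit by a differential equation. The optimal control there has two stages: a trial of the unknown method, and then the use of the known one. A main purpose of such equations is to find the minimax strategy, which is Bayesian with respect to the worst-case prior distribution [2]. The equation, however, does not say what this distribution is. We determine it for two-stage control when neither method has known efficiency.

Let $N=2MK$ data items be split into $K$ pairs of batches of size $M$. Method $\ell=1,2$ gives independent Gaussian one-step incomes with mean $m_\ell$ and variance $D_\ell$. The parameter $\theta=(m_1,m_2,D_1,D_2)$ belongs to the set
$$\Theta=\{|m_1-m_2|\le C,\ \underline D\le D_1,D_2\le\overline D\},\qquad \underline D>0 .$$
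A two-stage strategy $\sigma$ applies the two methods to successive pairs of batches, stops at a time depending on the observations, and selects one method for the rest. Its regret $L_N(\sigma,\theta)$ is $N\max(m_1,m_2)$ minus the expected total income. The minimax risk is $R_N^M=\inf_\sigma\sup_\Theta L_N(\sigma,\theta)$.

Put $D=(D_1+D_2)/2$ and $m=(m_1-m_2)(N/D)^{1/2}/2$. The cumulative difference of incomes, divided by $(DN)^{1/2}$, is the process $X_t=mt+B_t$ observed at $t=k/K$, where $B$ is a Wiener process. In the limiting problem $X$ is observed continuously. A strategy then consists of a stopping time $\tau\le1$ and a decision $d=\pm1$, both possibly randomized. The regret divided by $(DN)^{1/2}$ is
$$l(\sigma,m)=|m|-m\,\mathbf E_m[(1-\tau)d],\qquad m\in\mathbb R. \tag{1}$$

This model was proposed for medical trials in [3, 4]. Bayesian and asymptotically optimal rules were studied in [5, 6], two-point priors for Bernoulli incomes in [7], and general symmetric priors, including two-point ones, in [8]. In the minimax setting, Vogel [9] used a constant threshold and obtained the asymptotic bound $0.752(DN)^{1/2}$, see also [2]. The closest work is that of Bather and Simons [10], who found minimax rules for Bernoulli incomes by extensive computation. Rules with the minimax order of regret are given in [11]. For a constant cost of observation and no horizon, the worst-case prior is known to have two points [12, 13]; in that problem the threshold is constant and the risk is an elementary function.

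In problem (1) the Bayesian threshold is curved, and neither it nor its regret is known explicitly. To our knowledge, no strategy has been proved minimax for (1). We prove that a Bayesian strategy for a suitable two-point prior is minimax. The main tool is a representation of its regret at every $m$ through a single probability measure. The numerical steps of the proof involve only elementary functions.

The article is organized as follows. Section 1 describes the Bayesian strategy and states the main theorem. Section 2 gives the representation of the regret, and Section 3 proves the theorem. Section 4 returns to batch processing with unknown variances.

## 1. Bayesian Strategy for a Two-Point Prior Distribution

Let $\lambda_h$ be the prior with weights $1/2$ at $m=\pm h$. Put $T=h^2$, $\mu=m/h$ and $Y_t=hX_{t/T}$. Then $Y$ is a Wiener process with drift $\mu$ on $[0,T]$, and we write $\mathbf E_\mu$ for the corresponding expectation.

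Under $\lambda_h$, the process $Y$ is a diffusion with generator $\mathcal G=\frac12\partial_y^2+\tanh y\,\partial_y$, and the posterior mean of $\mu=\pm1$ is $\tanh Y_t$. Denote by $\overline{\mathbf E}_y$ the expectation for this diffusion started at $y$, and put $\overline{\mathbf E}=\overline{\mathbf E}_0$. Its density with respect to the Wiener measure is $e^{-t/2}\cosh Y_t/\cosh y$. The Bayesian decision is $d=\operatorname{sign}Y_\tau$. The Bayesian risk is $\rho(T)/T^{1/2}$, where
$$W(y,s)=\sup_{\tau\le s}\overline{\mathbf E}_y[(s-\tau)\tanh|Y_\tau|],\qquad \rho(s)=s-W(0,s). \tag{2}$$

We use the functions
$$v(y)=y\tanh y,\qquad \Lambda(y)=\sinh y\cosh y+y .$$
They satisfy $\mathcal Gv=1$, $\Lambda'=2\cosh^2y$, $v'=\Lambda/\cosh^2y$ and $\Lambda\tanh y=\sinh^2y+v$.

**Lemma 1.** *Let $y>0$ and $p=\tanh y$. Then*

*(a) $v'^2\le0.8(1+p)$;*

*(b) $(1-p)\Lambda^2\le\Lambda-v$;*

*(c) $(1-p)\Lambda\le0.7$;*

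*(d) $p\Lambda/y^2$ and $(\Lambda-1)/y^2$ increase;*

*(e) $\Lambda(y)\ge\Lambda(z)+(v(y)-v(z))\Lambda'(z)/v'(z)$ for every $z\ge1.1$.*

*Proof.* We have $v'=p+\eta$, where $\eta=(1-p^2)\operatorname{artanh}p\le p-2p^3/3\le1/2$ by the power series.

(a) For $p\le1/2$ use $v'\le2p$. The function $f(p)=(0.8(1+p))^{1/2}-p-\eta$ has $f''\ge2$ on $[1/2,1)$, $f(0.8)>0.004$ and $|f'(0.8)|<0.1$. Hence $f>0.004-0.1^2/4>0$ on this interval.

(b) The inequality is equivalent to $v'^2/(1+p)\le p+\eta(1-p)$, which follows from (a) if $p\ge0.8$. It is also equivalent to $\eta(2p+p^2+\eta-1)\le p$. This holds for $p\le0.8$, because $(1-2p^2/3)(2p+p^2-1/2)$ increases on $[0,0.8]$ up to the value $0.9976$.

(c) We have $(1-p)\Lambda=v'/(1+p)$ and $\max_{p\ge0}(1.3p-2p^3/3)<0.7$.

(d) We use $\sinh y\cosh y-y=2\int_0^y\sinh^2x\,dx\le\frac23y\sinh^2y$ and $y\cosh y-\sinh y\ge y^3/3$. They give
$$y(p\Lambda)'-2p\Lambda=2\sinh y\,(y\cosh y-\sinh y)-\frac{y(\sinh y\cosh y-y)}{\cosh^2y}\ge\tfrac23y^2(y^2-p^2)>0 .$$
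Next, $y\Lambda'-2(\Lambda-1)=2(y\sinh^2y-\sinh y\cosh y+1)\ge1-2(1-y)\sinh^2y>0$.

(e) The derivative of $\Lambda'/v'$ has the sign of $2pv'-1$. The function $pv'$ increases while $v<1$, since $v''=2(1-v)/\cosh^2y$. It exceeds $p^2>1/2$ for $y\ge1$. So $\Lambda$, as a function of $v$, is first concave and then convex, and $z$ lies in the convex part. It is therefore enough to check (e) at $y=0$. There it reads $v'(z)^2\le2v(z)$, which follows from (a) and $v(1.1)>0.8$. □

**Lemma 2.** *There is a continuous nondecreasing function $\gamma$, with $\gamma(0)=0$ and $\gamma(s)>0$ for $s>0$, such that the only optimal stopping time in (2) is $\tau=\inf\{t:|Y_t|\ge\gamma(s-t)\}$. The function $W$ is continuously differentiable for $s>0$, and*
$$k(y,s):=W_s(y,s)=\overline{\mathbf E}_y\tanh|Y_\tau|$$
*is nondecreasing in $|y|$. The function $\rho$ is concave. For $s>0$, $\gamma=\gamma(s)$ and $u(s)=\rho'(s)=1-k(0,s)$, the following estimates hold:*
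$$\Lambda(\gamma)-1\le s\le\Lambda(\gamma)\tanh\gamma, \tag{3}$$
$$\rho(s)\ge s(1-\tanh\gamma)+(1-u(s))v(\gamma), \tag{4}$$
$$u(s)\le0.8/s. \tag{5}$$

*Proof.* We use the following standard facts of optimal stopping [14]. The function $W$ is continuous. The first entry into the stopping set $\{W=s\tanh|y|\}$ is the smallest optimal time. Outside this set $W$ is smooth and $W_s=\mathcal GW$. The process $W(Y_t,s-t)$ is a supermartingale, and it is a martingale up to any optimal time.

*The stopping set.* The process $\tanh|Y_t|$ is a martingale plus the local time $\ell_t$ at zero. Hence
$$W(y,s)-s\tanh|y|=\sup_{\tau\le s}\overline{\mathbf E}_y\Big[\int_0^\tau(s-t)\,d\ell_t-\int_0^\tau\tanh|Y_t|\,dt\Big].$$
This expression is positive at $y=0$ and nondecreasing in $s$. It is nonincreasing in $|y|$, as one sees by coupling two copies of $|Y|$ so that they coalesce on meeting. So the stopping set is $\{|y|\ge\gamma(s)\}$ with $\gamma$ positive and nondecreasing.

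Put $\alpha(s)=s/(1+s)$ and $\psi(s)=\max_{y\ge0}(s\tanh y-\alpha v(y))$. The maximum is attained where $\Lambda(y)=1+s$. At this point, by Lemma 1(b),
$$\psi'=\tanh y-v/\Lambda^2\ge1-1/\Lambda=\alpha .$$
Thus $\overline W=\psi+\alpha v$ satisfies $\overline W_s\ge\mathcal G\overline W$ and $\overline W\ge s\tanh|y|$, so that $W\le\overline W$. The maximum point therefore belongs to the stopping set. This is the left inequality in (3).

*Regularity and uniqueness.* The threshold $\gamma(s-t)$ does not increase in $t$. Hence, if $\tau<s$, the path enters the interior of the stopping set immediately after $\tau$. There $W(Y_t,s-t)$ has strictly negative drift, so no later time is optimal.

For the same reason, with $Y=y+B$, the time $\tau$ is almost surely continuous at each given $(y,s)$. The function
$$V(y,s)=W(y,s)\cosh y=\sup_\tau\mathbf E[(s-\tau)e^{-\tau/2}\sinh|y+B_\tau|]$$
is convex in each variable, since the supremum may be taken over all bounded $\tau$. Differentiation under the expectation at the optimal $\tau$ gives subgradients which are continuous in $(y,s)$. So $W\in C^1$, $W_s=k$, and $\rho$ is concave. In the above coupling the higher path stops no later and at a level no lower. Hence $k$ is nondecreasing in $|y|$.

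*The estimates.* Integrating $\mathcal GW=k$ and using $W\in C^1$ at the threshold, we get
$$W_y\cosh^2y=2\int_0^yk(x,s)\cosh^2x\,dx\quad(0\le y\le\gamma),\qquad s=2\int_0^{\gamma}k(x,s)\cosh^2x\,dx .$$
Since $k$ is continuous and positive, the second equality shows that $\gamma$ is continuous. The bounds $\tanh x\le k\le\tanh\gamma$ give $\sinh^2\gamma\le s$, whence $\gamma(0+)=0$, and also the right inequality in (3). The first equality gives $W_y\ge(1-u)v'$. Integration over $[0,\gamma]$ yields (4).

Let $\tau_0$ be the first time at which $\sinh^2Y_t+v(Y_t)=s-t$. By (3), $\tau_0\le\tau$. Since $\tanh|Y|$ is a submartingale, $u(s)\le\overline{\mathbf E}(1-\tanh|Y_{\tau_0}|)$. The function $U(y,s)=0.8(s-v(y))/s^2$ satisfies $U_s\ge\mathcal GU$, and $U(Y_t,s-t)\ge0$ up to $\tau_0$. On the curve $s=\sinh^2y+v(y)$ the inequality $U\ge1-\tanh|y|$ is exactly Lemma 1(a). Therefore $u(s)\le U(0,s)$, which is (5). □

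**Theorem 1.** *The equation*
$$\rho(T)=2T\rho'(T) \tag{6}$$
*has exactly one positive root, and $2.55<T<4.93$. Put*
$$h=T^{1/2},\qquad r=\rho(T)/h,\qquad x(t)=\gamma(T(1-t))/h .$$
*Let $\sigma^*$ stop at the first time when $|X_t|\ge x(t)$ and choose $d=\operatorname{sign}X_\tau$. Then*
$$l(\sigma^*,m)\le r\quad\text{for all }m\in\mathbb R,\quad\text{with equality only at }m=\pm h. \tag{7}$$
*The minimax risk in problem (1) equals $r=\max_{s>0}\rho(s)/s^{1/2}$. The strategy $\sigma^*$ is the only minimax strategy, up to null sets, and $\lambda_h$ is the only worst-case prior distribution.*

## 2. A Representation of the Regret

We have $0<\rho(s)\le s$, and $\rho(s)=O(\ln s)$ as $s\to\infty$ by (5). So $\rho(s)/s^{1/2}$ attains its maximum, and every maximum point satisfies (6).

From now on $T$ is any root of (6), $\rho=\rho(T)$ and $u=u(T)=\rho/(2T)$. Let $\tau$ be the optimal time from $(0,T)$. Put $Z=|Y_\tau|=\gamma(T-\tau)$, which is a nonincreasing function of $\tau$. Denote
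$$F(\mu)=T-\mathbf E_\mu[(T-\tau)\operatorname{sign}Y_\tau],\qquad L(\mu)=\mu F(\mu).$$
Then $l(\sigma^*,\pm\mu h)=L(\mu)/h$ for $\mu\ge0$, and $L(1)=\rho$. To obtain (7), we have to prove that $L(\mu)<\rho$ for positive $\mu\ne1$.

By (6),
$$\overline{\mathbf E}[\tau\tanh Z]=T(1-u)-W(0,T)=\rho/2 .$$
Hence the formula
$$\int f\,d\nu=\frac2\rho\,\overline{\mathbf E}\Big[\tanh Z\int_0^\tau f(Y_t,t)\,dt\Big]$$
defines a probability measure $\nu$, symmetric in $y$. Throughout, $\kappa=(\mu^2-1)/2$.

**Lemma 3.** *Let $J(\mu)=\int e^{-\kappa t}\cosh((\mu-1)y)\,d\nu$ and $\beta=T/\rho-1$. For all real $\mu$,*
$$L(\mu)-\rho=\rho(\mu-1)(1-\mu J(\mu)), \tag{8}$$
$$(1+\mu)J(-\mu)+(1-\mu)J(\mu)=2\beta. \tag{9}$$

*Proof.* Put $A=s-e^{-y}(V+V_y)$, where $V=W\cosh y$. This function is continuous. It equals $0$ at $y=\gamma(s)$ and $2s$ at $y=-\gamma(s)$, and $A(0,T)=\rho$. For $|y|<\gamma(s)$ we have $V_s=(V_{yy}-V)/2$, whence
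$$A_s=\tfrac12A_{yy}+A_y+1,\qquad A_y=-2e^{-y}k\cosh y .$$
By Itô's formula,
$$F(\mu)=\mathbf E_\mu[\tau+A(Y_\tau,T-\tau)]=\rho+(\mu-1)\mathbf E_\mu\int_0^\tau A_y(Y_t,T-t)\,dt .$$
We pass to $\overline{\mathbf E}$ using the density $e^{\mu Y_t-\kappa t}/\cosh Y_t$. For $t<\tau$, the value $k(Y_t,T-t)$ is the conditional $\overline{\mathbf E}$-expectation of $\tanh Z$. By the symmetry of $\nu$, this gives $F(\mu)=\rho-\rho(\mu-1)J(\mu)$, and (8) follows. Formula (9) is the identity $F(\mu)+F(-\mu)=2T$. □

Next we locate $T$. By (4) and (6), $\rho\ge\rho_-(T)$, where
$$\rho_-(s)=\inf_{y>0}\frac{2s\,[s(1-\tanh y)+v(y)]}{2s+v(y)} .$$
Each function under the infimum is increasing and concave in $s$ and vanishes at zero. So $\rho_-$ is nondecreasing and concave, and $\rho_-(s)/s$ is nonincreasing.

For $\alpha>0$ and $y_0$ defined by $\Lambda(y_0)=s/\alpha$, differentiation gives
$$\min_{y>0}\,[s(1-\tanh y)+\alpha v(y)]=2s\,u_0(y_0),\qquad u_0(y)=\frac12\Big(1-\frac{\sinh^2y}{\Lambda(y)}\Big). \tag{10}$$
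The function $u_0$ decreases. Taking $\alpha=1-u_0(y_0)$, we see that $\rho_-(s)=2su_0(y_0)$ at $s=(1-u_0(y_0))\Lambda(y_0)$. We define $T_1,\dots,T_4$ as the following four such points.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $y_0$ | 1.10 | 1.25 | 1.35 | 1.44 |
| $T_i$ | 2.5563 | 3.4206 | 4.1449 | 4.9236 |
| $\rho_-(T_i)$ | 1.1862 | 1.3674 | 1.4899 | 1.6011 |

**Lemma 4.** *The estimates $\rho\le1.6$, $T_1<T<T_4$ and $\beta<3$ hold.*

*Proof.* By (5), $\rho=2Tu\le1.6<\rho_-(T_4)$. Hence $T<T_4$ and $\beta\le T_4/\rho_-(T_4)-1<3$.

Define $y_0$ by $\Lambda(y_0)=T/(1-u)$. Then (4) and (10) give $u\ge u_0(y_0)$. By the Cauchy–Schwarz inequality,
$$\int t\,d\nu=\frac{\overline{\mathbf E}[\tau^2\tanh Z]}{\rho}\ge\frac{\rho}{4(1-u)}=\frac{u\Lambda(y_0)}2 .$$
So (9) at $\mu=0$ yields
$$\frac1{2u}-1=\beta=\int e^{t/2}\cosh y\,d\nu\ge1+\frac{u\Lambda(y_0)}4 .$$
In particular $u<1/4<u_0(1)$, so $y_0>1$. If $u\ge0.232$, the left side is less than $1.156$, while the right side exceeds $1+0.058\Lambda(1)>1.163$. Therefore $u<0.232<u_0(1.1)$. It follows that $y_0>1.1$ and $T=(1-u)\Lambda(y_0)>T_1$. □

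## 3. Estimates of the Regret. Proof of Theorem 1

Fix $i\in\{1,2,3\}$ such that $T_i\le T\le T_{i+1}$, and put
$$\mu_1=1.6,\qquad\mu_2=1.4,\qquad\mu_3=1.3 .$$
We treat the ranges $\mu\le\mu_i$ and $\mu\ge\mu_i$ separately.

For the first range we compare $\tau$ with the exit time from a strip $|y|<z$ having the same mean. The idea that a shrinking continuation region reduces the variability of a stopping time goes back to Rost [15]; the version needed here is proved directly. Put
$$n=\overline{\mathbf E}\tau=\overline{\mathbf E}v(Z),\qquad v(z)=n,\quad z>0,\qquad b=\frac{z\coth z-1}2,\qquad a=n-b .$$
Both $a$ and $b$ increase with $z$, since $0\le b'(z)\le\frac12\tanh z<v'(z)$.

**Lemma 5.** *We have $z\le z_i$, where $z_1=1.14$, $z_2=1.23$, $z_3=1.277$. The integral $I=\int e^{-\kappa t}d\nu$ satisfies*
$$I\ge\frac1{1+a\kappa+b^2\kappa^2}\quad(\mu>1),\qquad I\le\frac1{1+a\kappa}\quad(0<\mu<1). \tag{11}$$

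*Proof.* Let $g(y)=\cosh\mu y/\cosh y$. Then $\mathcal Gg=\kappa g$, so $\overline{\mathbf E}[e^{-\kappa\tau}g(Z)]=1$. The two factors are monotone in $\tau$ in the same direction, and hence are nonnegatively correlated. Moreover,
$$\frac{g'(y)}{v'(y)}=\frac{\int_0^y\kappa g(x)\cosh^2x\,dx}{\int_0^y\cosh^2x\,dx}$$
increases, because $\kappa g$ does. So $g$ is a convex function of $v$, and Jensen's inequality gives
$$\overline{\mathbf E}e^{-\kappa\tau}\le1/g(z). \tag{12}$$

By the product formula for $\cosh$, we have $g(z)=\prod_j(1+\kappa\xi_j)$ with $0<\xi_j<2$. Expansion in $\kappa$ shows that the first two elementary symmetric functions of the $\xi_j$ are $e_1=n$ and $e_2=(z^2-n)/2=nb$. Comparing the terms of second order in (12), we obtain
$$\overline{\mathbf E}\tau^2\le2na. \tag{13}$$

*Bounds for $z$.* We may assume $z\ge1.1$. By Lemma 1(e) and (3), $\Lambda(z)\le\overline{\mathbf E}\Lambda(Z)\le T+1-n$, that is,
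$$\Lambda(z)+v(z)\le T+1 .$$
At $z=1.14,\ 1.23,\ 1.277,\ 1.32$ the left side exceeds $4.48,\ 5.17,\ 5.56,\ 5.94$, respectively. This proves $z\le z_i$ when $T\le4.5$. In all cases it gives $z\le1.32$, so that $a\le0.89$ and $b\le0.27$.

Let $T>4.5$. Since $1-k(y,s)\le u(s)$,
$$n=\frac\rho2+\overline{\mathbf E}\int_0^\tau(1-k(Y_t,T-t))\,dt\le0.8+\overline{\mathbf E}[\rho(T)-\rho(T-\tau)] .$$
Put $\xi=\tau/T$. By (5) and the concavity of $\rho(\cdot)$,
$$\rho(T)-\rho(T-\tau)\le\min(-0.8\ln(1-\xi),\,1.6\xi)\le0.8\xi+1.02\xi^2 .$$
Here the first term of the minimum is used for $\xi\le0.8$, and the second otherwise. Now (13) gives $n\le0.8+n(0.8/4.5+2.04\cdot0.89/4.5^2)$. Hence $n<1.0922<v(1.277)$.

*Bounds for $I$.* Put $\varphi(t)=(1-e^{-\kappa t})/(\kappa t)$. Then
$$I=\overline{\mathbf E}[\tau\varphi(\tau)\tanh Z]\,/\,\overline{\mathbf E}[\tau\tanh Z].$$
The function $\varphi$ decreases if $\kappa>0$ and increases if $\kappa<0$. We apply the correlation inequality for monotone functions under the law weighted by $\tau/n$, and then (12). This gives
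$$I\ge\frac{1-1/g(z)}{n\kappa}\quad(\kappa>0),\qquad I\le\frac{1-1/g(z)}{n\kappa}\quad(\kappa<0).$$

For $\kappa>0$ we have $g(z)\ge1+n\kappa(1+b\kappa)$. Thus $1/I\le n\kappa+(1+b\kappa)^{-1}\le1+a\kappa+b^2\kappa^2$.

For $-1/2<\kappa<0$ we use Bonferroni's inequality, Newton's inequality $e_3\le2e_2^2/(3e_1)$, and $b|\kappa|\le1/2$. They give
$$g(z)\ge1+n\kappa\big(1+b\kappa+\tfrac23b^2\kappa^2\big)\ge1+\frac{n\kappa}{1-b\kappa},$$
which implies the second estimate in (11). □

**Lemma 6.** *If $0<\mu\le\mu_i$ and $\mu\ne1$, then $L(\mu)<\rho$.*

*Proof.* Let $\mu<1$. The power series of $\cosh$ shows that
$$\cosh((1+\mu)y)-1\ge\Big(\frac{1+\mu}{1-\mu}\Big)^2\big(\cosh((1-\mu)y)-1\big).$$
Substitution in (9) gives $J(\mu)\le(1-\varepsilon)I+\varepsilon\beta$, where $\varepsilon=(1-\mu)^2/(1+3\mu^2)<1$. Since $a<1$, estimate (11) gives $I\le2/(1+\mu^2)$. Together with $\beta<3$, this yields
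$$J(\mu)\le\frac{2+(1-\mu)^2}{1+\mu^2}<\frac{2+(1-\mu)^2/\mu}{1+\mu^2}=\frac1\mu .$$
By (8), $L(\mu)<\rho$.

Let $\mu>1$. Since $J\ge I$, it follows from (8) and (11) that $L(\mu)<\rho$ whenever
$$a+b^2\kappa<2/(1+\mu).$$
By monotonicity it is enough to check this at $z=z_i$, $\mu=\mu_i$.

| $i$ | $a\le$ | $b\le$ | $\kappa$ | $a+b^2\kappa<$ | $2/(1+\mu_i)>$ |
|---|---|---|---|---|---|
| 1 | 0.729 | 0.200 | 0.780 | 0.7603 | 0.7692 |
| 2 | 0.807 | 0.230 | 0.480 | 0.8324 | 0.8333 |
| 3 | 0.847 | 0.247 | 0.345 | 0.8681 | 0.8695 |

□

**Lemma 7.** *If $\mu\ge\mu_i$, then $L(\mu)<\rho$.*

*Proof.* We use the following constants, where $c=(2\cosh^2y_*+1/\mu_i)^{-1}$.

| $i$ | $y_*$ | $c$ | $q$ | $\omega$ |
|---|---|---|---|---|
| 1 | 1.00 | 0.18563 | 0.16 | 2.10 |
| 2 | 1.15 | 0.14812 | 0.21 | 2.17 |
| 3 | 1.20 | 0.13650 | 0.24 | 2.22 |

In each row, direct substitution gives
$$1-\tanh1.45<\frac c{\mu_i}<\frac18,\qquad \frac{\Lambda(y)\tanh y}{y^2}\Big|_{y=1.45/\mu_i}\le\omega,\qquad \frac{0.164\,\omega}{\mu_i}-0.3c\le q. \tag{14}$$
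By (3), $Z\le1.3$ if $i=1$, and $Z\le1.45$ in all cases. Hence $cZ\le q\mu_i$.

We also need two inequalities, valid for all positive $\xi$ and $y$:
$$(1-\tanh\xi)(\xi^2-0.39\xi)\le0.164,\qquad (1-\tanh\mu_iy)\big(\mu_i(\Lambda(y)-1)-\tfrac78y\big)\le q. \tag{15}$$
The first function is log-concave where it is positive, and its maximum is $0.1636$ at $\xi\approx1.30$. The second is the ratio of a concave and a convex function of $e^{2y}$, so its only stationary point with positive value is its maximum. For $i=1,2,3$ these maxima are $0.1597,\ 0.2052,\ 0.2375$, attained at $y\approx1.05,\ 1.20,\ 1.33$.

Put $S=T-\tau$ and $w=1-\tanh\mu Z$. Given $\tau$, the mean of $\operatorname{sign}Y_\tau$ is $1-w$. Therefore $L(\mu)=\mu\mathbf E_\mu[\tau+Sw]$. By Wald's identity, $\mu\mathbf E_\mu\tau=\mathbf E_\mu[Z(1-w)]$. These equalities and $c/\mu<1/8$ give
$$L(\mu)=cT+\mathbf E_\mu\big[(1-c/\mu)Z(1-w)+S(\mu w-c)\big]\le cT+\mathbf E_\mu[\Psi_1+\Psi_2],$$
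where
$$\Psi_1=(1-c/\mu)Z-c(\Lambda(Z)-1),\qquad \Psi_2=w\big(\mu S-\tfrac78Z\big)-c(S+1-\Lambda(Z)).$$

We claim that $\Psi_2\le q\mu_i/\mu$. The expression $\Psi_2$ is linear in $S$ with slope $\mu w-c$. By (3), $\Lambda(Z)-1\le S\le\Lambda(Z)\tanh Z$. Put $\xi=\mu Z$.

If $\mu w\le c$, we replace $S$ by its lower bound and obtain
$$\mu\Psi_2\le(1-\tanh\xi)\Big(\xi^2\,\frac{\Lambda(Z)-1}{Z^2}-\frac78\xi\Big).$$
By Lemma 1(d), the right side does not decrease if $Z$ is replaced by $\xi/\mu_i\ge Z$ with $\xi$ fixed. By (15), it is then at most $q\mu_i$.

If $\mu w>c$, then $Z<1.45/\mu_i$. This follows from the first inequality in (14), because $\xi(1-\tanh\xi)$ decreases for $\xi\ge1$. We replace $S$ by its upper bound and use Lemma 1(c), (d), together with (14) and (15). Since $7/(8\omega)>0.39$,
$$\Psi_2\le\frac{(1-\tanh\xi)(\omega\xi^2-7\xi/8)}\mu-0.3c\le\frac{0.164\,\omega-0.3c\mu}\mu\le\frac{q\mu_i}\mu .$$
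The claim is proved.

Since $cZ\le q\mu_i$, the sum $\Psi_1+q\mu_i/\mu$ is largest at $\mu=\mu_i$. For this $\mu$ it is concave in $Z$, with maximum at $Z=y_*$. Thus
$$L(\mu)\le y_*+q+c\big(T+1-\Lambda(y_*)-y_*/\mu_i\big).$$
For $i=1,2,3$ the right side is at most
$$0.1857T+0.7074,\qquad0.1482T+0.8505,\qquad0.1365T+0.9137 .$$
At the endpoints $T_i,T_{i+1}$ these linear functions are less than $(1.183,\,1.343)$, $(1.358,\,1.465)$ and $(1.480,\,1.586)$, respectively. Each value is less than the corresponding value of $\rho_-$. Since $\rho_-$ is concave, $L(\mu)<\rho_-(T)\le\rho$. □

*Proof of Theorem 1.* Lemmas 6 and 7 give (7) for any root $T$ of (6). The Bayesian risk of $\lambda_h$ is $r$, so every strategy has maximum regret at least $r$. Hence $r$ is the minimax risk, $\sigma^*$ is minimax and $\lambda_h$ is a worst-case prior. Any minimax strategy is Bayesian for $\lambda_h$, and so coincides with $\sigma^*$ by Lemma 2.

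Let $\lambda$ be any prior with Bayesian risk $r$. By (7), it is concentrated at $\pm h$, and $\sigma^*$ is Bayesian for it. With positive probability, $\sigma^*$ stops before time $1$ with $|X_\tau|$ smaller than any given positive number, and with either sign. If the weights of $\lambda$ were unequal, the decision $\operatorname{sign}X_\tau$ would not be Bayesian on one of these events. So $\lambda=\lambda_h$.

Every root of (6) gives a worst-case prior, so the root is unique. It is therefore the maximum point of $\rho(s)/s^{1/2}$. Its bounds are given by Lemma 4. □

**Remark 1.** The inequality $W\le\overline W$ from the proof of Lemma 2, taken at $s=\Lambda(1.3)-1$, gives $r>0.724$. Thus Vogel's constant $0.752$ is within 4% of the minimax risk. By the uniqueness in Theorem 1, no rule with a constant threshold is minimax.

## 4. Batch Processing with Unknown Variances

As suggested in [1], we estimate the variance at a short initial stage and then treat it as known. Let $\zeta_j$ be the difference of incomes in the $j$th pair of batches. After $k_0$ pairs, compute
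$$\hat D=\frac1{2M(k_0-1)}\Big(\sum_{j\le k_0}\zeta_j^2-\frac1{k_0}\Big(\sum_{j\le k_0}\zeta_j\Big)^2\Big).$$
The strategy $\sigma_N$ stops at the first $k\ge k_0$ for which
$$|\zeta_1+\dots+\zeta_k|\ge(\hat DN)^{1/2}x(k/K),$$
and selects the method with the larger cumulative income.

**Theorem 2.** *If $2h(\overline D/N)^{1/2}\le C$, then $R_N^M\ge r(\overline DN)^{1/2}$ for every batch size. If $N\to\infty$, $k_0\to\infty$ and $k_0M=o(N^{1/2})$, then*
$$\lim_{N\to\infty}\ \sup_{\theta\in\Theta}\frac{L_N(\sigma_N,\theta)}{(DN)^{1/2}}=\lim_{N\to\infty}\frac{R_N^M}{(\overline DN)^{1/2}}=r .$$

*Proof.* Take $D_1=D_2=\overline D$, $m_1+m_2=0$ and $m=\pm h$. The sums of incomes in pairs are independent of the differences, and their distribution does not depend on the sign of $m$. They can therefore serve only for randomization. So every two-stage strategy is a strategy in problem (1), and the lower bound follows from Theorem 1.

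For the upper bound, take any sequence of parameters in $\Theta$. By symmetry and passing to a subsequence, we may assume that $m\ge0$ has a finite or infinite limit. Put $t_0=k_0/K$ and $s=\hat D/D$. Then $t_0\to0$, and $mt_0\le Ck_0M/(\underline DN)^{1/2}\to0$. The variable $(k_0-1)s$ has the $\chi^2_{k_0-1}$ distribution and is independent of $(X_t)_{t\ge t_0}$.

Suppose that the limit of $m$ is finite. The function $x$ is continuous, $s\to1$ in probability, and the limiting path crosses the threshold immediately after reaching it. So the stopping time and the decision converge in probability to those of $\sigma^*$. By (7), the limit of the normalized regret is at most $r$.

Now let $m\to\infty$. The normalized regret is at most $m\mathbf E\tau+2m\mathbf P(d=-1)$. For $x\ge0$, the probability $\mathbf P(X_t\le x)$ decreases in $t$, and its integral over $t>0$ is $x/m+1/(2m^2)$. Hence
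$$m\mathbf E\tau\le mt_0+x(0)\mathbf Es^{1/2}+\frac1{2m}\le x(0)+o(1).$$
Moreover, $x(0)\le r$. Indeed, for $\sigma^*$ we have $m\tau\to x(0)$ in probability, while $m\mathbf E_m\tau\le l(\sigma^*,m)\le r$.

A wrong decision requires either $X_t\le-s^{1/2}x(1/2)$ for some $t\ge t_0$, or $X_t\le0$ for some $t\ge1/2$. With $\Phi$ the standard normal distribution function,
$$m\mathbf P(d=-1)\le m\mathbf Ee^{-2mx(1/2)s^{1/2}}+2m\Phi(-m/\sqrt2)\le\frac{\mathbf Es^{-1}}{m\,x(1/2)^2}+o(1)\to0 .$$
So the upper limit of the normalized regret is again at most $r$. Since $D\le\overline D$, both limits in the theorem follow. □

## Conclusion

We found the minimax strategy, the minimax risk and the worst-case prior distribution in the limiting Anscombe problem. The search over all priors reduces to the scalar equation (6), and ignorance of the variances does not change the limiting risk. The theorem concerns two-stage strategies with paired observations. It does not settle the corresponding question for a two-armed bandit in which the methods may be switched arbitrarily. It would be of interest to extend the representation (8), (9) to that problem.
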